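# Convergence of ADMM for Grain Boundary Energy Minimization without Regularization or a Bounded Multiplier Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dislocation structure of a planar low angle grain boundary minimizes a separable nonconvex energy subject to Frank's formula. Wu, Zhang and Xiang analyzed a multi-block ADMM for a regularized form of this problem, using a geometrically growing penalty and assuming bounded multipliers. We remove both the regularization and that assumption for the standard Burgers vectors of fcc, bcc and hcp crystals. Without regularization, no block of the energy is locally Lipschitz or weakly convex. For starting points below an energy barrier and large constant or slowly growing penalties, we prove that the whole primal–dual sequence converges to a stationary pair. The absent dislocation types are identified after finitely many iterations. For fcc crystals, the unregularized result requires orthogonal Burgers vectors to be updated consecutively, while the regularized result holds for all 720 orders. A proximal parallel variant covers arbitrary Burgers vectors. We also show that the reciprocal penalties must have an infinite sum in the regularized problem, so the stationarity claim for geometric penalties needs correction.

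## 1 Introduction

A low angle grain boundary consists of arrays of dislocations, and an array of density $s$ has energy of order $s\log(1/s)$ [3]. Frank's formula constrains these arrays linearly but usually leaves many possibilities. The model of Zhang, Gu and Xiang [2] selects among them by minimizing the energy.

Wu, Zhang and Xiang [1] solve this problem by the alternating direction method of multipliers (ADMM), with one block for each Burgers vector. They smooth the energy with a parameter $\epsilon>0$ and use penalties $\rho_k=\beta^k\rho_0$ with $\beta>1$. Their Theorem 1 states that, if the multipliers are bounded, then (I) the iterates converge and (II) the limit is feasible and stationary. They support the boundedness assumption by a spectral test, evaluated numerically for one example.

The general theory does not settle this problem. Multi-block ADMM can diverge even when the objective is zero [4]. The standard nonconvex analyses [5,6] need a smooth block whose constraint matrix covers the ranges of all the others, whereas each block here has rank two in $\mathbb R^6$. Recent work avoids this range condition for weakly convex objectives by changing the algorithm [7,8,9], or treats two blocks under Lipschitz and error bound assumptions [10]. The unregularized energy lies outside all of these settings.

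We improve Theorem 1 of [1] in three ways.

1. **The regularization is removed.** We prove convergence of the iterates and the multipliers for $\epsilon=0$, together with finite identification of the vanishing blocks. Stationary points need not be isolated, and multipliers need not be unique.
2. **The multiplier assumption is removed.** It is replaced by conditions on the Burgers vectors and the update order, which we prove for fcc, bcc and hcp crystals.
3. **The penalty condition is corrected.** Stationarity follows when $\sum_k1/\rho_k=\infty$, which includes constant penalties. For $\epsilon>0$ this condition is also necessary, apart from exceptional starting points. In particular, part (II) of the theorem in [1] is false as stated.

Section 2 states the problem. Section 3 gives the algorithm, the main results, their proofs and a comparison with earlier work. Section 4 verifies the conditions on the Burgers vectors, and Section 5 concludes.

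## 2 Constrained minimization problem

Let the boundary be the $xy$ plane, with unit normal $n$. Let $b^{(1)},\dots,b^{(J)}\in\mathbb R^3$ be the Burgers vectors, scaled to unit length. The $j$-th dislocation array is described by $u_j\in\mathbb R^2$ and has density $|u_j|$. Problem (10) of [1] is

$$
\min\ f(u)=\sum_{j=1}^Jf_j(u_j)\qquad\text{s.t.}\qquad Au=\sum_{j=1}^JA_ju_j=c, \tag{1}
$$

where $A_j=\operatorname{diag}(b^{(j)},b^{(j)})\in\mathbb R^{6\times2}$ and

$$
f_j(x)=\Big[1-\nu\frac{(m_j\cdot x)^2}{|x|^2+\epsilon}\Big]\sqrt{|x|^2+\epsilon}\;\log\frac1{r_g\sqrt{|x|^2+\epsilon}} . \tag{2}
$$

Here $m_j=n\times b^{(j)}$ is regarded as a vector in the plane, $0\le\nu<1$, $r_g>0$, and $c$ is proportional to the misorientation angle $\theta$. We allow $\epsilon=0$, in which case $f_j(0)=0$. With $\gamma_{ij}=b^{(i)}\cdot b^{(j)}$, we have $A_i^TA_j=\gamma_{ij}I_2$. The feasible set $\mathcal M=\{u:Au=c\}$ is assumed nonempty.

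The *active set* of $u$ is $S(u)=\{j:u_j\ne0\}$ if $\epsilon=0$, and $S(u)=\{1,\dots,J\}$ if $\epsilon>0$. A pair $(u,w)$ is *stationary* if

$$
Au=c,\qquad \nabla f_j(u_j)+A_j^Tw=0\quad\text{for all }j\in S(u). \tag{3}
$$

A point $u$ is stationary if (3) holds for some $w$. For $\epsilon=0$, this is the usual condition $-A_j^Tw\in\partial f_j(u_j)$ for all $j$. Indeed, $f_j(x)/|x|\to\infty$ as $x\to0$, so the Fréchet subdifferential at $0$ is $\mathbb R^2$.

Burgers vectors of unequal lengths are handled by rescaling each $u_j$. This turns $f_j$ into a positive multiple of a dilation of (2). The convergence proofs use $f$ only through Lemma 1 below, which survives this change.

## 3 ADMM algorithm and convergence analysis

### 3.1 ADMM algorithm

Let $L_\rho(u,w)=f(u)+\langle w,Au-c\rangle+\frac\rho2|Au-c|^2$.

**Algorithm 1.** Choose $u^0$, $w^0$ and penalties $0<\rho_0\le\rho_1\le\cdots$. For $k=0,1,\dots$, compute

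$$
u_j^{k+1}\in\arg\min_x L_{\rho_k}(u_{<j}^{k+1},x,u_{>j}^k,w^k),\quad j=1,\dots,J,
$$

$$
w^{k+1}=w^k+\rho_k(Au^{k+1}-c).
$$

We call this the *sequential sweep*. With $\rho_k=\beta^k\rho_0$ it is the algorithm analyzed in [1]. We also consider the *parallel sweep*, a proximal Jacobi method as in [13]. It uses a fixed $\tau>\|A\|^2$ and the updates

$$
u_j^{k+1}\in\arg\min_x L_{\rho_k}(u_{<j}^{k},x,u_{>j}^k,w^k)+\tfrac12(\tau-1)\rho_k|x-u_j^k|^2 .
$$

For the sequential sweep we set $\tau=1$. Global minimizers exist by Lemma 1(a), and any of them may be chosen.

The component of $w^k$ orthogonal to $\mathcal R=\operatorname{range}A$ is constant and does not affect $u^k$. We therefore assume $w^0\in\mathcal R$. Write

$$
h_k=1/\rho_k,\quad \alpha_k=\rho_k/\rho_{k+1},\quad r^k=Au^k-c,\quad v^k=h_kw^k,\quad \xi^k=(r^k,v^k),
$$

and $\Delta u^k=u^{k+1}-u^k$.

Completing the square shows that $u_j^{k+1}$ minimizes $f_j+\frac{\tau\rho_k}2|\cdot-a_j^k|^2$. The center is $a_j^k=u_j^k-\tau^{-1}A_j^T(v^k+\check r)$, where $\check r=r^k+\sum_{i<j}A_i\Delta u_i^k$ for the sequential sweep and $\check r=r^k$ for the parallel sweep. Put

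$$
g_j^{k+1}=\tau\rho_k(a_j^k-u_j^{k+1}).
$$

Then $g_j^{k+1}=\nabla f_j(u_j^{k+1})$ for $j\in S(u^{k+1})$.

For the sequential sweep, let $U$ be the strictly upper block triangular part of $A^TA$. For the parallel sweep, let $U=A^TA-\tau I$. In both cases $Z=A^TA-U$ is invertible, and

$$
g^{k+1}+A^Tw^{k+1}=\rho_kU\Delta u^k,
\qquad\text{equivalently}\qquad
Z\Delta u^k=-A^T(r^k+v^k)-h_kg^{k+1}. \tag{4}
$$

Also $v^{k+1}=\alpha_k(v^k+r^{k+1})$. With $B=I-AZ^{-1}A^T$, it follows that

$$
\xi^{k+1}=P(\alpha_k)\xi^k+O(h_k|g^{k+1}|),\qquad
P(\alpha)(r,v)=\big(B(r+v)-v,\ \alpha B(r+v)\big). \tag{5}
$$

**Definition 1.** The sweep is *stable* if there are $C$ and $q\in(0,1)$ such that $\|P(\alpha_l)\cdots P(\alpha_1)\|\le Cq^l$ on $\mathcal R\times\mathcal R$, for all $l$ and all $\alpha_i\in[0,1]$. It is *passive* if there is a quadratic form $Q\ge0$ such that

$$
D(x,y):=|Ax|^2-2\langle x,U(x-y)\rangle-Q(x)+Q(y)\ge0\qquad\text{for all }x,y\in\mathbb R^{2J}.
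$$

Neither property involves the energy. For the sequential sweep, $A^TA=I+U+U^T$, so

$$
D(x,y)=|x|^2+2\langle x,Uy\rangle-Q(x)+Q(y). \tag{6}
$$

For both sweeps,

$$
\langle d,Zd\rangle=-\langle d,Ud\rangle\ge\tfrac12|d|^2\qquad(d\in\ker A). \tag{7}
$$

Hence every $u$ has a unique oblique projection $\pi(u)\in\mathcal M$ such that $Z(u-\pi(u))\perp\ker A$. If $u$ is feasible, then $\pi(u)=u$.

### 3.2 Convergence analysis: Main results

The first theorem gives part (I) of the theorem in [1] with no assumption on the multipliers or the starting point.

**Theorem 1.** *Let the sweep be stable, let $\epsilon\ge0$, and let $\rho_k=\beta^k\rho_0$ with any $\beta>1$ and $\rho_0>0$. From every starting point, $u^k$ converges R-linearly to a feasible point. If $\epsilon>0$ and $\beta q<1$, the multipliers are bounded.*

When $\ker A\neq\{0\}$, the energy is unbounded below on $\mathcal M$, because the logarithm turns negative at unphysically high densities. For general penalties we therefore start below an energy barrier. We call $u^0$ *confined* if $\bar u=\pi(u^0)$ lies in a bounded, relatively open set $\Omega\subset\mathcal M$ with

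$$
f(\bar u)<\inf_{\partial\Omega}f .
$$

**Theorem 2 (Main theorem).** *Suppose that $\epsilon=0$ and the sweep is passive, or that $\epsilon>0$ and the sweep is stable. Let $u^0$ be confined and let $w^0$ be arbitrary. There are $\bar\rho$ and $\bar\beta>1$ such that the following holds whenever*

$$
\rho_0\ge\bar\rho,\qquad \rho_k\le\rho_{k+1}\le\bar\beta\rho_k\quad(k\ge0).
$$

*(I) The sequence $u^k$ converges to a feasible point $u^\star\in\Omega$.*

*(II) If $\sum_k1/\rho_k=\infty$, then $w^k$ converges to some $w^\star$, and $(u^\star,w^\star)$ is stationary. Moreover, $S(u^k)=S(u^\star)$ for all large $k$.*

*(III) Let $\epsilon>0$, and let $p(u)$ be the orthogonal projection of $\nabla f(u)$ onto $\ker A$. If $\bar u$ is not stationary and $\sum_k1/\rho_k<\infty$, then $u^\star$ is not stationary. More precisely,*

$$
|p(u^\star)|\ge\tfrac12|p(\bar u)|\exp\Big(-C\sum_k1/\rho_k\Big),
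$$

*where $C$ does not depend on the penalties.*

The next theorem supplies the hypotheses on the sweep.

**Theorem 3.** *Every passive sweep is stable. In addition:*

*(a) The parallel sweep is passive for every family of Burgers vectors.*

*(b) If $\sum_{j\ne i}|\gamma_{ij}|\le1$ for all $i$, the sequential sweep is passive in every order. This covers the four $\langle111\rangle$ vectors of bcc, the three basal vectors of hcp with or without the axial vector, and any three fcc vectors.*

*(c) For the six $\langle110\rangle$ vectors of fcc, the sequential sweep is passive if $\gamma_{12}=\gamma_{34}=\gamma_{56}=0$.*

*(d) For these six vectors, the sequential sweep is stable in every order.*

In the labeling of [1, Section 5], the order $1,4,2,6,3,5$ satisfies (c).

**Remark 1 (Confinement).** Let $s_0=1/(er_g)$, suppose $\epsilon<s_0^2$, and take

$$
\Omega=\{u\in\mathcal M:|u_j|^2+\epsilon<s_0^2\text{ for all }j\}.
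$$

On $\partial\Omega$, all the $f_j$ are nonnegative and one of them is at least $(1-\nu)s_0$. Thus $u^0$ is confined if $\bar u\in\Omega$ and $f(\bar u)<(1-\nu)s_0$. For the start $u^0=0$ used in [1], we have $\bar u=O(\theta)$. This start is therefore confined for all small $\theta$ and $\epsilon\ge0$.

**Remark 2 (Geometric penalties).** Take the six fcc vectors with small $\theta$ and small $\epsilon>0$. By Remark 1, the confined feasible points contain a nonempty open subset of $\mathcal M$. Since $f|_{\mathcal M}$ is analytic and nonconstant, almost every point of this subset is nonstationary.

Start at such a point, with $\rho_0\geq\bar\rho$ and $1<\beta<\min(\bar\beta,1/q)$. The multipliers are bounded by Theorem 1, and the limit is not stationary by Theorem 2(III). This contradicts part (II) of [1, Theorem 1]. The reason is that the term $\rho_kU\Delta u^k$ in (4) need not tend to zero, even though $\Delta u^k$ does.

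This is compatible with the computations in [1]. There $\sum1/\rho_k\approx10$, so the defect can be far below the stopping tolerance.

### 3.3 Convergence analysis: Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $k$, the penalties or the choice of minimizers.

**Lemma 1.** *(a) Each $f_j$ is continuous and satisfies $|f_j(x)|\le C(1+|x|^{3/2})$. It is real analytic on $\mathbb R^2$ if $\epsilon>0$, and on $\mathbb R^2\setminus\{0\}$ if $\epsilon=0$.*

*(b) Let $\epsilon=0$. Then $f_j(0)=0$, and $|\nabla f_j(x)|\le C(1+|\log|x||)$ for $x\neq0$. There is $\kappa_0>0$ such that*

$$
\langle\nabla f_j(x),x\rangle\ge\kappa_0|x|\log\frac1{|x|}\quad\text{for small }x\ne0, \tag{8}
$$

$$
\langle x,\nabla^2f_j(x)x\rangle\le-\kappa_0|x|\quad\text{for all }x\ne0. \tag{9}
$$

*Proof.* Part (a) follows from (2). For $\epsilon=0$, we have $f_j(x)=\varphi(x)\log(1/(r_g|x|))$. Here $\varphi$ is positively homogeneous of degree one, smooth away from $0$, and at least $(1-\nu)|x|$. This gives the gradient bound. Differentiating $f_j(sx)=sf_j(x)-\varphi(x)s\log s$ once and twice at $s=1$ gives (8) and (9), with $\kappa_0=(1-\nu)/2$. ∎

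**Lemma 2.** *For $\rho_k$ larger than a fixed constant,*

$$
h_k|g^{k+1}|\le C\sqrt{h_k}\,(1+|u^k|+|v^k|).
$$

*If, in addition, $(u^k,v^k)$ lies in a fixed bounded set, then $|g^{k+1}|\le C$ for $\epsilon>0$, and $|g^{k+1}|\le C\log\rho_k$ for $\epsilon=0$.*

*Proof.* Let $\ell=|u_j^{k+1}-a_j^k|$. By minimality,

$$
\tfrac12\rho_k\ell^2\le f_j(a_j^k)-f_j(u_j^{k+1})\le C(1+|a_j^k|^2+\ell^2).
$$

Hence $\ell\le C\sqrt{h_k}(1+|a_j^k|)$. Induction on $j$ gives $|a_j^k|\le C(1+|u^k|+|v^k|)$, and the first claim follows.

In the bounded case, $a_j^k$ and $u_j^{k+1}$ are bounded, which settles $\epsilon>0$. For $\epsilon=0$, integrate the gradient bound along the segment between these two points. This gives $\rho_k\ell^2\le C\ell(1+|\log\ell|)$. So either $\ell\le h_k$ or $\rho_k\ell\le C\log\rho_k$. ∎

For an index set $S$ with complement $T$, define

$$
\mathcal M_S=\{u\in\mathcal M:u_T=0\},\qquad N_S=\{d\in\ker A:d_T=0\},\qquad \mathcal R_S=\operatorname{range}A_S.
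$$

Vectors indexed by $S$ are extended by zero when needed. If $\mathcal M_S\ne\emptyset$, then by (7) there is a unique $\pi_S(u)\in\mathcal M_S$ with $Z(u-\pi_S(u))\perp N_S$. We have

$$
|z|\le C(|Az|+|z_T|)\qquad\text{whenever }Zz\perp N_S, \tag{10}
$$

because (7) makes the right side a norm on that subspace. By (4), the points $y^k=\pi_S(u^k)$ satisfy

$$
\langle d,Z\Delta y^k\rangle=-h_k\langle d,g_S^{k+1}\rangle\qquad(d\in N_S). \tag{11}
$$

Taking $d=\Delta y^k$ gives $|\Delta y^k|\le2h_k|g_S^{k+1}|$.

For a stable sweep, let $|\xi|_*$ be the supremum of $q^{-l}|P(\alpha_l)\cdots P(\alpha_1)\xi|$ over all $l\ge0$ and $\alpha_i\in[0,1]$. In this norm, every $P(\alpha)$ contracts by the factor $q$. Thus (5), (10) and (11) give

$$
\begin{gathered}
|\xi^{k+1}|_*\le q|\xi^k|_*+Ch_k|g^{k+1}|,\\
|\pi(u^{k+1})-\pi(u^k)|\le2h_k|g^{k+1}|,\qquad |u^k-\pi(u^k)|\le C|\xi^k|_* .
\end{gathered}\tag{12}
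$$

**Proof of Theorem 1.** Let $M_k=1+|\pi(u^k)|+|\xi^k|_*$. By (12) and Lemma 2, $M_{k+1}\le(1+C\sqrt{h_k})M_k$ for large $k$. Since $\sum\sqrt{h_k}<\infty$, the sequence $M_k$ is bounded. Therefore $h_k|g^{k+1}|=O(\beta^{-k/2})$. By (12), $\pi(u^k)$ converges and $\xi^k\to0$, both R-linearly.

If $\epsilon>0$, then $g^k$ is bounded. Hence $\rho_{k+1}|\xi^{k+1}|_*\le\beta q\,\rho_k|\xi^k|_*+O(1)$, which bounds $w^k$ when $\beta q<1$. ∎

#### Consequences of passivity

Suppose that $v^+=v+Ax^+$ and $e+A^Tv^+=U(x^+-x)$. Expanding $|v^+|^2-|v|^2=2\langle A^Tv^+,x^+\rangle-|Ax^+|^2$ gives

$$
|v^+|^2+Q(x^+)=|v|^2+Q(x)-D(x^+,x)-2\langle e,x^+\rangle. \tag{13}
$$

For $d\in\ker A$, the nonnegative function $s\mapsto D(d,sd)$ vanishes at $s=1$. Its derivative vanishes there too, so $Q(d)=-\langle d,Ud\rangle\ge\frac12|d|^2$. It follows that

$$
|x|^2\le C\big(|Ax|^2+Q(x)\big)\qquad\text{for all }x. \tag{14}
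$$

**Proposition 1.** *If a sweep is passive, its restriction to any subset $S$ of the blocks is stable.*

*Proof.* Restricting $Q$ and $D$ to vectors supported in $S$ shows that the restricted sweep is passive. It therefore suffices to prove that passivity implies stability.

Consider (4) with $c=0$ and $g=0$. The subspace $\{u:Zu\perp\ker A\}$ is invariant, and $A$ maps it bijectively onto $\mathcal R$. We may thus use $(u,v)$, with $u$ in this subspace, as coordinates for $\xi$. Put $E_k=|v^k|^2+Q(u^k)$. By (13),

$$
E_{k+1}=E_k-D(u^{k+1},u^k)-(1-\alpha_k^2)|v^k+r^{k+1}|^2,\qquad |\xi^{k+1}|\le3\sqrt{E_k}. \tag{15}
$$

We first show that $P(1)$ has spectral radius less than one. Suppose that $(u,v)$ is a complex eigenvector with eigenvalue $\omega$, where $|\omega|\ge1$. Extend the quadratic forms to Hermitian forms. Then

$$
(\omega-1)v=\omega Au,\qquad \omega A^Tv=(\omega-1)Uu,
$$

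$$
(|\omega|^2-1)(|v|^2+Q(u))+D(\omega u,u)=0 .
$$

If $\omega=1$, then $Au=0$ and $A^Tv=0$, so $u=v=0$. If $|\omega|>1$, then $v=0$, so $Au=0$ and $u=0$.

There remains the case $|\omega|=1$, $\omega\ne1$, in which $D(\omega u,u)=0$. For the parallel sweep we may take $Q(x)=\tau|x|^2-|Ax|^2$, which gives

$$
D(x,y)=|Ax|^2+Q(x-y). \tag{16}
$$

Hence $Au=0$, and $u=v=0$. For the sequential sweep, (6) shows that the nonnegative Hermitian form $x\mapsto D(\omega x,x)$ has matrix $I+\omega^{-1}U+\omega U^T$. This matrix annihilates $u$, so

$$
\omega u+Uu+\omega^2U^Tu=0 .
$$

Eliminating $v$ from the eigenvalue equations gives

$$
\omega^2u+(2\omega-1)Uu+\omega^2U^Tu=0 .
$$

Subtracting yields $(\omega-1)(\omega I+2U)u=0$. Since $U$ is nilpotent, $u=0$, and then $v=0$. Every case contradicts $(u,v)\neq0$.

By (15), we can now choose $N\geq1$ such that $E_N\le E_0/2$ when all $\alpha_k=1$. For arbitrary $\alpha_k\in[0,1]$, the equality $E_N=E_0$ forces $(1-\alpha_k)(v^k+r^{k+1})=0$ for $k<N$. The trajectory then coincides with the one for $\alpha_k=1$, so $E_0=0$.

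Thus $E_N<E_0$ whenever $E_0>0$. States with $E_0=0$ form a subspace that is mapped to zero in one step. By compactness of $[0,1]^N$ and of the unit sphere in a complement of that subspace, $E_N\le(1-\kappa)E_0$ uniformly. Iterating this estimate and using (15) proves stability. ∎

From now on, assume the hypotheses of Theorem 2. Choose one $q\in(0,1)$ that works for the full sweep and, if $\epsilon=0$, for all its restrictions. We write $|\cdot|_*$ for each of the associated norms. Put $q_1=(1+q)/2$, fix $\beta_1>1$ with $\beta_1q_1<1$, and require $\bar\beta\le\beta_1$.

#### Estimates near points with a common active set

Let $X\subset\mathcal M$ be a nonempty compact set whose points all have the same active set $S$. Let $T$ be the complement of $S$, which is empty if $\epsilon>0$. Fix $R_0$ such that $f_S=\sum_{j\in S}f_j$ is analytic near the closed $R_0$-neighborhood of $X$, and let $0<R\le R_0/3$. Constants may depend on $X$ and $R_0$.

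A *visit* to $X$ begins at an index $k_0$ with

$$
\rho_{k_0}\ge\bar\rho,\qquad \operatorname{dist}(u^{k_0},X)+|v^{k_0}|\le\delta<R.
$$

It ends at the first $k_1>k_0$ with $\operatorname{dist}(u^{k_1},X)>R$. If there is no such index, we set $k_1=\infty$. We write $o(1)$ for quantities that tend to zero as $\delta\to0$ and $\bar\rho\to\infty$, uniformly over visits, with $X$ and $R$ fixed. Put

$$
y^k=\pi_S(u^k),\qquad z^k=u^k-y^k,\qquad t_k=\sum_{j\in T}|u_j^k|,\qquad \bar t_k=t_k+t_{k+1}.
$$

The next lemma controls the blocks near the singularity, whose gradients are unbounded. It compares the run with a second run in which these blocks are held at zero and the other blocks receive the same gradients.

**Lemma 3.** *If $R$ is small enough, then $|\xi^k|+t_k+|z^k|=o(1)$ for $k_0\le k\le k_1$. For $k_0\le k<k_1$, we have $|\Delta u^k|=o(1)$ and $|\Delta y^k|\le Ch_k$. Moreover,*

$$
\sum_{k_0\le k<k_1}h_k\bar t_k=o(1).
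$$

*Proof.* Induction with (12) and Lemma 2 gives $|\xi^k|\le C(\delta+\bar\rho^{-1/2})$ for $k_0\le k\le k_1$. Then $|\Delta u^k|=o(1)$ by (4). All iterates of the visit, including the last, are therefore within $2R$ of $X$. Hence $g_S^{k+1}=\nabla f_S(u^{k+1})$ is bounded, and (11) gives $|\Delta y^k|\le Ch_k$. If $T=\emptyset$, then (10) completes the proof.

Let $T\ne\emptyset$, so that $\epsilon=0$. Define a comparison sequence by $\hat u^{k_0}=y^{k_0}$, $\hat w^{k_0}=0$, $\hat u_T^k=0$ and

$$
g_S^{k+1}+A_S^T\hat w^{k+1}=\rho_k(U\Delta\hat u^k)_S,\qquad
\hat w^{k+1}=\hat w^k+\rho_k(A\hat u^{k+1}-c).
$$

Here $g_S^{k+1}$ is taken from the actual run. The sequence is well defined because $Z_{SS}$ is invertible.

Since $c\in\mathcal R_S$, the state $\hat\xi^k=(A\hat u^k-c,\,h_k\hat w^k)$ lies in $\mathcal R_S\times\mathcal R_S$. By Proposition 1,

$$
\rho_{k+1}|\hat\xi^{k+1}|_*\le\beta_1q\,\rho_k|\hat\xi^k|_*+C,\qquad \hat\xi^{k_0}=0.
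$$

So $\hat w^k$ and $\rho_k\Delta\hat u^k$ are bounded by a constant independent of $R$. The same is then true of

$$
\hat g_T^{k+1}:=\rho_k(U\Delta\hat u^k)_T-A_T^T\hat w^{k+1}.
$$

The differences $\tilde u=u-\hat u$ and $\tilde w=w-\hat w$ satisfy (4) and the multiplier update with $c=0$. Their inputs are $\tilde g_S=0$ and $\tilde g_T=g_T-\hat g_T$, and $\tilde u_T=u_T$. For small $R$, (8) gives

$$
2\langle\tilde g^{k+1},\tilde u^{k+1}\rangle
\ge2\kappa_0t_{k+1}\log\frac1{t_{k+1}}-Ct_{k+1}
\ge\kappa_0t_{k+1}\log\frac1{t_{k+1}}\ge t_{k+1},
$$

with the convention that $t\log(1/t)=0$ at $t=0$.

Put $\tilde E_k=h_k^2|\tilde w^k|^2+Q(\tilde u^k)$. By (13),

$$
h_k^2|\tilde w^{k+1}|^2+Q(\tilde u^{k+1})\le \tilde E_k-\kappa_0h_kt_{k+1}\log\frac1{t_{k+1}} . \tag{17}
$$

Since $h_{k+1}\le h_k$ and $A\tilde u^{k+1}=h_k(\tilde w^{k+1}-\tilde w^k)$, it follows from (14) and (17) that

$$
\tilde E_{k+1}\le \tilde E_k-h_kt_{k+1},\qquad |\tilde u^{k+1}|\le C\sqrt{\tilde E_k}. \tag{18}
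$$

Finally, $\tilde E_{k_0}=O(\delta^2)$ and $t_{k_0}=O(\delta)$. Thus $t_k=O(\delta)$ and $\sum h_kt_{k+1}=O(\delta^2)$. The remaining claims follow from (10) and the monotonicity of $h_k$. ∎

For $y\in\mathcal M_S$ near $X$, there are unique $\lambda(y)\in\mathcal R_S$ and $p(y)\in N_S$ such that

$$
\nabla f_S(y)+A_S^T\lambda(y)=p(y).
$$

Both depend smoothly on $y$, and $p$ is the gradient of $f|_{\mathcal M_S}$. Let $\Pi$ be the orthogonal projection onto $\mathcal R_S$, and put

$$
p^k=p(y^k),\qquad \zeta^k=\big(\Pi r^k,\ \Pi v^k-h_k\lambda(y^k)\big),\qquad s_k=|p^k|+|\zeta^k|_* .
$$

**Lemma 4.** *For small $\delta$ and large $\bar\rho$, the following hold for $k_0\le k<k_1$:*

$$
|\zeta^{k+1}|_*\le q_1|\zeta^k|_*+C\bar t_k+Ch_k|p^k|,\qquad |\Delta y^k|\le Ch_k(s_k+\bar t_k). \tag{19}
$$

*There is also a constant $C_0$ such that $\Phi_k=f(y^k)+C_0h_k|\zeta^k|_*^2$ satisfies*

$$
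\Phi_{k+1}\le\Phi_k-\kappa h_ks_k^2+Ch_k\bar t_k^{\,2}. \tag{20}
$$

*Proof.* Since $(I-\Pi)r^k=(I-\Pi)A_Tu_T^k$, estimate (10) gives $|z^k|\le C(|\zeta^k|_*+t_k)$. By smoothness of $f_S$,

$$
e^k:=g_S^{k+1}+A_S^T\lambda(y^k)=p^k+O(|\Delta y^k|+|z^{k+1}|).
$$

Apply (11) with $d=\Delta y^k$ and with $d=p^k$. For small $h_k$, this gives

$$
|\Delta y^k|\le Ch_k(|p^k|+|z^{k+1}|),\qquad h_k|p^k|\le C|\Delta y^k|+Ch_k|z^{k+1}|. \tag{21}
$$

Write $\zeta^k=(\zeta_1^k,\zeta_2^k)$. The rows of (4) indexed by $S$, together with the updates of $r$ and $v$, read

$$
\begin{aligned}
Z_{SS}\Delta u_S^k&=-A_S^T(\zeta_1^k+\zeta_2^k)-h_ke^k+O(\bar t_k),\\
\zeta_1^{k+1}&=\zeta_1^k+A_S\Delta u_S^k+O(\bar t_k),\\
\zeta_2^{k+1}&=\alpha_k(\zeta_2^k+\zeta_1^{k+1})+O(h_k|\Delta y^k|).
\end{aligned}\tag{22}
$$

This is recursion (5) for the restricted sweep, with additive errors. Using (21), we obtain

$$
|\zeta^{k+1}|_*\le q|\zeta^k|_*+C\bar t_k+Ch_k(|p^k|+|\zeta^{k+1}|_*).
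$$

Absorbing the last term proves the first part of (19). It follows that

$$
|z^{k+1}|\le C(|\zeta^k|_*+\bar t_k+h_k|p^k|),
$$

and (21) gives the second part.

By (7) and (11), $\langle g_S^{k+1},\Delta y^k\rangle\le-\frac12\rho_k|\Delta y^k|^2$. Therefore

$$
\begin{aligned}
f(y^{k+1})-f(y^k)
&\le-\tfrac12\rho_k|\Delta y^k|^2+C(|z^{k+1}|+|\Delta y^k|)|\Delta y^k|\\
&\le-\tfrac14\rho_k|\Delta y^k|^2+Ch_k|z^{k+1}|^2\\
&\le-\kappa h_k|p^k|^2+Ch_k(|\zeta^k|_*^2+\bar t_k^{\,2}).
\end{aligned}
$$

The last line uses (21), the bound on $z^{k+1}$, and the smallness of $h_k$. By convexity of the square, (19) also gives

$$
h_{k+1}|\zeta^{k+1}|_*^2\le q_1h_k|\zeta^k|_*^2+Ch_k\bar t_k^{\,2}+Ch_k^3|p^k|^2 .
$$

Adding a large multiple $C_0$ of this inequality, and then increasing $\bar\rho$, proves (20). ∎

**Proposition 2 (Visits that do not end).** *For small $R$, there are $\delta$, $\bar\rho$ and $\bar\beta>1$ with the following property. If $k_1=\infty$, then $u^k$ converges to a feasible point, and statement (II) of Theorem 2 holds.*

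*Proof.* **Step 1: the case $\sum h_k<\infty$.** By (12) and Lemma 2, $\xi^k\to0$. Let $x'$ be a cluster point of $u^k$. It is feasible. Apply Lemma 3 to the set $\{x'\}$, with a suitable radius, starting at indices $k'$ along which $u^{k'}\to x'$. Up to and including the end of such a visit,

$$
|u^k-x'|\le|z^k|+|z^{k'}|+|u^{k'}-x'|+C\sum_{l\ge k'}h_l .
$$

The right side tends to zero as $k'\to\infty$, uniformly in $k$. So for large $k'$ the visit does not end, and $u^k\to x'$.

In the remaining steps, assume that $\sum h_k=\infty$.

**Step 2: the blocks in $T$ vanish eventually.** Suppose that $T\ne\emptyset$, and use the differences from the proof of Lemma 3. Put $\tilde\zeta^k=(\Pi A\tilde u^k,\,h_k\Pi\tilde w^k)$. Since $\tilde g_S=0$, the computation in (22), without the terms involving $e^k$ and $\lambda$, gives

$$
|\tilde\zeta^{k+1}|_*\le q|\tilde\zeta^k|_*+C_1(t_k+t_{k+1}).
$$

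The relation $Z\tilde u^k\perp N_S$ holds at $k_0$ and is preserved by (4). Define

$$
Y_k=\frac{q|\tilde\zeta^k|_*+C_1t_k}{C_1(1+q)}.
$$

The last recursion and (10) give

$$
Y_{k+1}\le qY_k+t_{k+1},\qquad |\tilde u^k|\le CY_k. \tag{23}
$$

By (12) and Lemma 2, $\rho_{k+1}|\xi^{k+1}|_*\le\beta_1q\,\rho_k|\xi^k|_*+C\log\rho_k$. Since $\hat w^k$ is bounded, it follows that

$$
|\tilde w^k|\le C\log\rho_k\qquad\text{for all large }k. \tag{24}
$$

We claim that $Y_k\le h_k\log\rho_k$ for infinitely many $k$. Otherwise, (23) and (24) show that $\Psi_k=\tilde E_k+h_kY_k$ satisfies $0<\Psi_k\le CY_k^2$ for all large $k$. By (18) and (23),

$$
\Psi_{k+1}\le\Psi_k-(1-q)h_kY_k\le\Psi_k-\kappa h_k\sqrt{\Psi_k}.
$$

Then $\sqrt{\Psi_{k+1}}\le\sqrt{\Psi_k}-\kappa h_k/2$, which contradicts $\sum h_k=\infty$.

Choose $k_2$ at which both (24) and the claimed inequality hold. Put $\Lambda=\log\rho_{k_2}$, $\mu=\kappa_0/4$ and

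$$
V_k=|\tilde w^k|^2+\rho_k^2Q(\tilde u^k)+\mu\Lambda\rho_kY_k .
$$

Then $V_{k_2}\le C_2\Lambda^2$, where $C_2$ is independent of the run. We prove by induction that

$$
V_{k+1}\le V_k-\tfrac12\mu\Lambda\rho_kt_{k+1}\qquad(k\ge k_2). \tag{25}
$$

Suppose that $V_k\le C_2\Lambda^2$. By (18), $\rho_k|\tilde u^{k+1}|\le C\Lambda$. Hence $t_{k+1}\le C\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, provided $\bar\rho$ is large. Multiplying (17) by $\rho_k^2$ gives

$$
|\tilde w^{k+1}|^2+\rho_k^2Q(\tilde u^{k+1})\le|\tilde w^k|^2+\rho_k^2Q(\tilde u^k)-2\mu\Lambda\rho_kt_{k+1}.
$$

The increase of the penalty contributes

$$
(\rho_{k+1}^2-\rho_k^2)Q(\tilde u^{k+1})\le C(\bar\beta^2-1)\rho_k^2|\tilde u^{k+1}|^2\le C_3(\bar\beta^2-1)\mu\Lambda\rho_kY_{k+1}.
$$

Choose $\bar\beta>1$ so that $\chi:=\bar\beta+C_3(\bar\beta^2-1)\le\min(1/q,\,3/2)$. By (23),

$$
V_{k+1}-V_k\le\mu\Lambda\rho_k(\chi Y_{k+1}-Y_k-2t_{k+1})\le-\tfrac12\mu\Lambda\rho_kt_{k+1}.
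$$

This proves (25). In particular, $\sum\rho_kt_{k+1}<\infty$.

On the other hand, if $u_j^{k+1}\ne0$, the second-order condition for its subproblem and (9) give $\tau\rho_k|u_j^{k+1}|\ge\kappa_0$. Every nonzero term of the series is therefore at least $\kappa_0/\tau$. So $t_k=0$ for all large $k$.

**Step 3: convergence of the iterates.** In this step, constants may depend on the run. For large $k$, (20) now reads $\Phi_{k+1}\le\Phi_k-\kappa h_ks_k^2$. So $\Phi_k$ decreases to a finite limit $\Phi_\infty$, and $h_k|p^k|\to0$. By (19), $\zeta^k\to0$. Hence $z^k\to0$ and $f(y^k)\to\Phi_\infty$.

Apply the Łojasiewicz inequality (Theorem A.1) to $f|_{\mathcal M_S}$ on a finite cover of the cluster set of $y^k$. This gives $\vartheta\in[\frac12,1)$ such that $|f(y^k)-\Phi_\infty|^\vartheta\le C|p^k|$ for large $k$. Consequently, $(\Phi_k-\Phi_\infty)^\vartheta\le Cs_k$.

If $\Phi_k=\Phi_\infty$ at some large index, then $s_k=0$ from that index on. Otherwise, concavity gives

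$$
(\Phi_k-\Phi_\infty)^{1-\vartheta}-(\Phi_{k+1}-\Phi_\infty)^{1-\vartheta}\ge\kappa h_ks_k .
$$

In both cases $\sum h_ks_k<\infty$. By (19), $y^k$ converges to some $u^\star\in\mathcal M_S$, and so does $u^k$. Since $\sum h_k=\infty$, we must have $p(u^\star)=0$. The iterates and their limit are within $R$ of $X$, so $S(u^k)=S=S(u^\star)$ for large $k$.

**Step 4: convergence of the multipliers.** For large $k$, (19) gives

$$
\rho_{k+1}|\zeta^{k+1}|_*\le\beta_1q_1\,\rho_k|\zeta^k|_*+C|p^k|.
$$

Since $p^k\to0$, we get $\rho_k\zeta^k\to0$, and hence $\Pi w^k\to\lambda(u^\star)$. Once $t_k=0$, the residual $r^k$ lies in $\mathcal R_S$. So $(I-\Pi)w^k$ is eventually constant. Thus $w^k$ converges, and its limit satisfies (3). ∎

Fix $\bar f$ with $f(\bar u)<\bar f<\inf_{\partial\Omega}f$. The set $K=\{x\in\Omega:f(x)\le\bar f\}$ is compact. For $x\in K$, define

$$
X(x)=\{x\}\cup\{x'\in K:\ x'\text{ is stationary},\ S(x')=S(x),\ f(x')=f(x)\}.
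$$

**Proposition 3 (Visits that end).** *The set $X(x)$ is compact. For every small $R$, there is $\eta>0$ such that, for all small $\delta$ and large $\bar\rho$, each visit to $X(x)$ with $k_1<\infty$ satisfies*

$$
f(u^{k_1})\le f(x)-\eta .
$$

*Proof.* Write $S=S(x)$ and $X=X(x)$. Let stationary points $x^i\in X$ converge to $x'$. Then $x'\in K$, $f(x')=f(x)$, and $S':=S(x')\subset S$. If $S'=S$, then $p(x')=0$ and $x'\in X$.

Suppose that $S'\ne S$. Then $\epsilon=0$, and the numbers $t^i=\sum_{j\in S\setminus S'}|x_j^i|$ are positive and tend to zero. The vector $d^i=x^i-\pi_{S'}(x^i)$ lies in $N_S$, and $|d^i|\le Ct^i$ by (10). Stationarity and (8) give

$$
0=\langle\nabla f_S(x^i),d^i\rangle\ge\kappa_0t^i\log(1/t^i)-Ct^i .
$$

This is impossible for large $i$. Hence $X$ is compact.

By Theorem A.1, every zero of $p$ in $\mathcal M_S$ close enough to $X$ has energy $f(x)$. It also lies in $\Omega$ and has active set $S$, so it belongs to $X$. Therefore, for small $R$, $|p|$ is bounded away from zero on the compact shell

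$$
\{y\in\mathcal M_S:R/4\le\operatorname{dist}(y,X)\le3R/4\}.
$$

By Lemma 3, in a visit that ends, $\operatorname{dist}(y^k,X)$ passes from $o(1)$ to at least $R-o(1)$, in steps of length at most $Ch_k$. The steps starting in the shell have total length at least $R/4$. Hence $\sum_{k_0\le k<k_1}h_k|p^k|^2$ is at least a positive constant that depends only on $X$ and $R$.

Summing (20) and using Lemma 3, we get $\Phi_{k_1}\le\Phi_{k_0}-2\eta+o(1)$ for a fixed $\eta>0$. Since $\Phi_{k_0}=f(x)+o(1)$ and $\Phi_{k_1}=f(u^{k_1})+o(1)$, the claim follows. ∎

**Proof of Theorem 2, Parts (I) and (II).** For each $x\in K$, choose $R_x$, $\eta_x$, $\delta_x$ and penalty bounds for which Propositions 2 and 3 hold with $X=X(x)$. Take $R_x$ small enough that all feasible points within $3R_x$ of $X(x)$ lie in $\Omega$. Take $\delta_x$ small enough that $f\ge f(x)-\eta_x/2$ within distance $\delta_x$ of $x$.

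Cover $K$ by finitely many balls with centers $x_i$ and radii $\delta_{x_i}/2$. Let $\eta=\min_i\eta_{x_i}$, and let $\bar\rho$ and $\bar\beta$ satisfy the finitely many requirements.

For a small $\delta'>0$, call an index $k$ *good* if $\pi(u^k)\in K$ and $|\xi^k|_*\le\delta'$. At a good index, $\pi(u^k)$ lies in one of the balls, say the $i$-th. By (12), a visit to $X(x_i)$ begins at $k$. If $\bar\rho$ is large in terms of $\delta'$, then (12) and Lemma 2 preserve the bound $|\xi|_*\le\delta'$ throughout this visit.

Suppose that the visit ends at $k_1$. Then $u^{k_1}$ is within $2R_{x_i}$ of $X(x_i)$, and $|u^{k_1}-\pi(u^{k_1})|\le C\delta'$. For small $\delta'$, it follows that $\pi(u^{k_1})\in\Omega$. By uniform continuity,

$$
f(\pi(u^{k_1}))\le f(x_i)-\eta_{x_i}+\eta/4\le f(\pi(u^k))-\eta/4 .
$$

So $k_1$ is again good. Since $f$ is bounded below on $K$, this can happen only finitely often. Thus, once a good index exists, some visit does not end. Proposition 2 then gives (I) and (II), and $u^\star\in\Omega$ by the choice of the radii.

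It remains to find a good index. Fix $N$ such that $q^N|\xi^0|_*\le\delta'/2$ for all $\rho_0\ge1$. Applying (12) and Lemma 2 to the first $N$ steps gives

$$
|\xi^N|_*\le\delta'/2+C_N\bar\rho^{-1/2},\qquad |\pi(u^N)-\bar u|\le C_N\bar\rho^{-1/2}. \tag{26}
$$

Since $K$ is a neighborhood of $\bar u$ in $\mathcal M$, the index $N$ is good for large $\bar\rho$. ∎

**Proof of Theorem 2, Part (III).** Since $\epsilon>0$, every visit has $T=\emptyset$ and $y^k=\pi(u^k)$. The visits above cover all $k\ge N$. So (19) holds for all such $k$, with common constants. Since $p$ is Lipschitz on bounded sets,

$$
|\zeta^{k+1}|_*\le q_1|\zeta^k|_*+Ch_k|p^k|,\qquad |p^{k+1}-p^k|\le Ch_k(|p^k|+|\zeta^k|_*).
$$

Choose $\delta'\le|p(\bar u)|/4$ in the preceding proof. By (26), for large $\bar\rho$,

$$
|\zeta^N|_*\le\tfrac12|p(\bar u)|\le|p^N|.
$$

If $|\zeta^k|_*\le|p^k|$ and $\bar\rho$ is large, then

$$
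|\zeta^{k+1}|_*\le(q_1+Ch_k)|p^k|\le(1-2Ch_k)|p^k|\le|p^{k+1}|.
$$

By induction, these inequalities hold for all $k\ge N$. Multiplying the factors $1-2Ch_k\ge e^{-4Ch_k}$ proves the stated bound. ∎

### 3.4 Discussion

**Other results for nonconvex ADMM.** Zhang and Luo [7] avoid the range condition of [5,6] for objectives with Lipschitz gradient, using a smoothed proximal center and small dual steps. The methods of [8,9] find approximate stationary points of weakly convex problems, and they update the multiplier only when a test is passed. Algorithm 1 takes the full multiplier step at every iteration.

The closest recent work that we know is that of Lin, Yang, Chen and Ma [10]. They prove convergence of two-block ADMM with a fixed penalty when both blocks may be nonsmooth, and they also keep the iterates in a sublevel set. Their nonsmooth cost is Lipschitz and weakly convex, and they assume a subtransversality condition. For $\epsilon=0$, the blocks of (1) have neither of the first two properties, and Theorem 2 assumes no regularity of the stationary pairs. This matters for the $(111)$ twist boundary of [1]: its three active Burgers vectors are coplanar, so (3) does not determine the multiplier.

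For smooth objectives, methods close to the parallel sweep were analyzed in [14]. The new content for that sweep is the case $\epsilon=0$.

**Increasing penalty parameter.** The role of $\sum1/\rho_k=\infty$ was identified by Lin, Chen and Ma [11] for convex two-block robust PCA. Chan, Wang and Elgendy [12] use geometric penalties to obtain convergence through summable increments, which is also the mechanism of Theorem 1.

**Origins of the techniques.** Identity (13) is a dissipation identity of the kind used for convex ADMM [13,15]. The proof of Theorem 3(c) uses coordinates in which each constraint couples only two groups of variables, as in distributed ADMM [16]. The gap between zero and the nonzero values of a non-Lipschitz proximal map is a familiar tool [17]. Step 3 of Proposition 2 follows [18], and related compactness arguments for gradient descent appear in [19].

The additional ingredient here is the comparison sequence of Lemma 3. It cancels the smooth nonconvex blocks exactly, so that passivity controls the singular blocks through the one-sided bound (8).

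**Parallelization.** The parallel variant suggested in [1] corresponds to $\tau=1$. For the six fcc vectors, $AA^T=2I$, so that variant has $B=-I$. The eigenvalues of $P(\alpha)$ then solve $\omega^2+(1+\alpha)\omega-\alpha=0$, and one of them is less than $-1$ for every $\alpha>0$. Without a proximal term, that sweep is not stable.

## 4 Stability and passivity for crystal lattices

This section proves Theorem 3. Its first assertion is contained in Proposition 1, and part (a) follows from (16).

### 4.1 Passive sequential sweeps

**Proof of (b).** Take $Q(y)=\sum_{i<j}|\gamma_{ij}||y_j|^2$. We have

$$
2\langle x,Uy\rangle\ge-\sum_{i<j}|\gamma_{ij}|(|x_i|^2+|y_j|^2).
$$

By (6),

$$
D(x,y)\ge\sum_i\Big(1-\sum_{j\ne i}|\gamma_{ij}|\Big)|x_i|^2\ge0 .
$$

The four bcc vectors have $|\gamma_{ij}|=1/3$. The three basal hcp vectors have $|\gamma_{ij}|=1/2$ and are orthogonal to the axial vector. Distinct fcc vectors have $|\gamma_{ij}|\le1/2$. ∎

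**Proof of (c).** The two components of the blocks decouple, so we may treat each $x_j$ as a scalar. In suitably numbered cubic axes, $b^{(2l-1)}$ and $b^{(2l)}$ form an orthonormal basis of the plane $e_l^\perp$, for $l=1,2,3$. Put

$$
X_l=x_{2l-1}b^{(2l-1)}+x_{2l}b^{(2l)},
$$

and write $X_{li}$ for its coordinates, so that $X_{ll}=0$. Define $Y_l$ from $y$ in the same way. Then $|x|^2=\sum_l|X_l|^2$, and

$$
\langle x,Uy\rangle=\sum_{l<m}X_l\cdot Y_m=X_{13}Y_{23}+X_{12}Y_{32}+X_{21}Y_{31}.
$$

With $Q(y)=Y_{23}^2+Y_{32}^2+Y_{31}^2$, formula (6) becomes

$$
D(x,y)=(X_{13}+Y_{23})^2+(X_{12}+Y_{32})^2+(X_{21}+Y_{31})^2\ge0 . \qquad ∎
$$

### 4.2 Stability for every order of the fcc vectors

**Proof of (d).** Forward substitution in (4) shows that $B=\operatorname{diag}(B_0,B_0)$, where

$$
B_0=(I-b^{(6)}b^{(6)T})\cdots(I-b^{(1)}b^{(1)T}).
$$

It suffices to show that $B_0$ has spectral radius less than $1/3$. Indeed, there is then a norm in which $\|B\|<1/3$. For the homogeneous recursion in (5), the sums $\sigma^k=r^k+v^k$ satisfy

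$$
v^{k+1}=\alpha_kB\sigma^k,\qquad \sigma^{k+1}=(1+\alpha_k)B\sigma^k-\alpha_{k-1}B\sigma^{k-1}.
$$

Thus $\|\sigma^{k+1}\|\le3\|B\|\max(\|\sigma^k\|,\|\sigma^{k-1}\|)$, which gives stability.

For a unit vector $b\in\mathbb R^3$, the adjugate of $I-bb^T$ is $bb^T$. So the characteristic polynomial of $B_0$ is

$$
s\big(s^2-(\operatorname{tr}B_0)s+\Gamma\big),\qquad \Gamma=\gamma_{12}\gamma_{23}\gamma_{34}\gamma_{45}\gamma_{56}\gamma_{61}.
$$

Identify the six vectors, up to sign, with $(e_i-e_j)/\sqrt2$ in the subspace of $\mathbb R^4$ with coordinate sum zero. They correspond to the edges $ij$ of a tetrahedron, and orthogonal vectors correspond to opposite edges. The factor of $B_0$ belonging to $ij$ replaces coordinates $i$ and $j$ by their mean. Hence $\operatorname{tr}B_0+1$ is the trace of a product of six averaging matrices on $\mathbb R^4$.

The spectrum is unchanged by cyclic shifts of the order, by reversal, and by permutations of the vertices. Encode an order by the word that records which pair of opposite edges each position belongs to. Up to cyclic shifts and renaming of letters, there are five words, listed below. They account for $2+3+6+3+1=15$ pairings of six positions, which is all of them.

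For a given word, the order is determined by the ordered triple of edges at the first occurrences of the three letters. This triple either forms a triangle or meets at one vertex. Reversal preserves each listed word up to renaming, and it exchanges these two types of triple. Vertex permutations act transitively on ordered triangles. One representative for each word therefore suffices, and multiplying the averaging matrices gives the following values.

| Word | Representative order | $\operatorname{tr}B_0$ | $\Gamma$ | Spectral radius |
|---|---|---|---|---|
| aabbcc | 12, 34, 13, 24, 23, 14 | $0$ | $0$ | $0$ |
| abccba | 12, 13, 23, 14, 24, 34 | $-1/4$ | $0$ | $1/4$ |
| abcbca | 12, 13, 23, 24, 14, 34 | $-3/16$ | $0$ | $3/16$ |
| abacbc | 12, 13, 34, 23, 24, 14 | $-15/64$ | $1/64$ | $1/8$ |
| abcabc | 12, 13, 23, 34, 24, 14 | $-13/64$ | $-1/64$ | $(13+5\sqrt{17})/128$ |

Every entry in the last column is less than $0.27<1/3$. ∎

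## 5 Conclusions

For the standard fcc, bcc and hcp Burgers vectors, ADMM solves the stationarity equations of the grain boundary problem without regularization and without an assumption on its multipliers. From a confined start and in a suitable update order, any sufficiently large constant penalty gives convergence of the whole primal–dual sequence and finite identification of the dislocation types. Geometric penalties give convergence to a feasible point from every start, but that point need not be stationary.

The constants $\bar\rho$ and $\bar\beta$ have not been made explicit, and the block subproblems are assumed to be solved exactly. For $\epsilon=0$, we do not know whether the sequential sweep converges to a stationary point in the fcc orders that are not passive.

## Appendix A. Theorem for Section 3.3

**Theorem A.1 (Łojasiewicz [20]; see also [18]).** *Let $F$ be real analytic near a point $x$ of a Euclidean space. There are $C>0$ and $\vartheta\in[\frac12,1)$ such that $|F(y)-F(x)|^\vartheta\le C|\nabla F(y)|$ for all $y$ near $x$.*
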